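# Effect of controllability on network correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of driver nodes of a directed network often differs from the value predicted by its degree sequence, and the difference has been attributed to degree correlations. Here we reverse the question and ask which correlations a network has, given its number of driver nodes. We treat degree sequences with a limiting distribution of finite mean, maximum degree $o(\sqrt N)$, and at least two positive values of both in- and out-degree. We prove that almost every network with macroscopically fewer driver nodes than predicted is out-in assortative, and that almost every network with macroscopically more is out-in disassortative. The law is not perturbative: it holds from the smallest possible number of driver nodes to within $o(N)$ of the largest. Away from these two extremes, second neighbors acquire correlations of the opposite sign. As a consequence, in that range a null model that reproduces all degree-degree correlations almost never reproduces the full deviation.

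---

A directed network with $N$ nodes and a maximum matching of size $\nu$ can be structurally controlled through its $N_{\rm D}=N-\nu$ unmatched nodes, or through a single input if $\nu=N$ [1]. Pósfai, Liu, Slotine and Barabási [2] compared $N_{\rm D}$ in real networks with its average $N_{\rm D}^{\rm rand}$ under degree-preserving randomization. They asked where the deviation comes from, how much of it correlations explain, and what structure minimizes $N_{\rm D}$. Their simulations and perturbative cavity calculation indicate that weak out-in assortativity lowers $N_{\rm D}$, while in-in and out-out correlations raise it through the correlations they create between second neighbors.

Rigorous formulas for $\nu$ describe typical members of an ensemble, either uncorrelated [3] or with two node types on each side [4]. A network whose $N_{\rm D}$ is off by order $N$ is exponentially atypical for its degree sequence, and less is known about such networks. Ghasemi, Pósfai and D'Souza [5] bounded the range of $N_{\rm D}$. They found numerically that realizations with the fewest driver nodes tend to have higher out-in correlation than those with the most. Atypical sparse graphs can be studied heuristically by the cavity method [6], and their local structure obeys a general large deviation principle [7]. We know of no result that fixes the sign of their degree correlations.

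Here we determine that sign. Section I.A defines the ensemble and Sec. I.B states the results. Section I.C proves them from four lemmas, and Sec. I.D compares them with published data. Section II discusses what remains open, and Sec. III proves the lemmas.

## I. RESULTS

### A. Networks with a prescribed number of driver nodes

As in [2], a network may have self-loops but no multiple links. We identify it with a simple bipartite graph, whose *left* vertices are the out-copies of the nodes and whose *right* vertices are the in-copies. For each $N$ fix a sequence of in- and out-degrees with $L$ links. Throughout we assume:

* **(A1)** The joint degree distribution converges to a law $P$, and $L/N$ converges to the common finite mean of its two marginals. In particular, the degrees are uniformly integrable.
* **(A2)** The maximum degree is $k_{\max}=o(\sqrt N)$.
* **(A3)** Under $P$, the out-degree and the in-degree each take at least two positive values.

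This includes Poisson degrees, and scale-free degrees with any exponent above 2 and a cutoff as in (A2). Let $Q^{\rm out}$ and $Q^{\rm in}$ be the size-biased marginals of $P$. The letters $j$ and $k$ denote degrees in their respective supports.

For a uniformly random network, $\nu/N$ converges in probability to a constant $a_0$ (see [3] and Lemma 2). Every network satisfies $\nu_{\min}\le\nu\le\nu_{\max}$ [5]. Here $\nu_{\max}$ is the smaller of the numbers of non-isolated left and right vertices, and $\nu_{\min}$ is the least number of vertices whose degrees sum to at least $L$.

Fix integers $m=m_N$ such that
$$\nu_{\min}+k_{\max}\sqrt N\le m\le\nu_{\max},\qquad m/N\to a\neq a_0, \tag{1}$$
and let $\mathcal G_m$ be the set of networks with the given degrees and exactly $N_{\rm D}=N-m$. Put
$$\Delta=\lim\frac{N_{\rm D}-N_{\rm D}^{\rm rand}}N=a_0-a,\qquad \sigma=-\operatorname{sgn}\Delta .$$
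We call $m$ *interior* if $\nu_{\min}+\beta N\le m\le\nu_{\max}-\beta N$ for some fixed $\beta>0$.

The *profile* of a network consists of the following matrices.

* $e(j,k)$ is the fraction of links that point from a node of out-degree $j$ to a node of in-degree $k$.
* For $k\ge2$, take all ordered pairs of distinct links entering a common node of in-degree $k$. Then $e_k^{\rm out}(j_1,j_2)$ is the fraction whose sources have out-degrees $j_1,j_2$.
* For $j\ge2$, $e_j^{\rm in}(k_1,k_2)$ is defined in the same way with all links reversed.

A *limit profile* is an entrywise limit of profiles that is attained, along a subsequence, uniformly on a fraction $e^{-o(N)}$ of $\mathcal G_m$. Any family forming a fraction $e^{-o(N)}$ of $\mathcal G_m$ yields a limit profile. To see this, divide the compact space of profiles into slowly shrinking cells, keep the most populated cell, and pass to a subsequence.

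The *minors* of $e$ are the numbers
$$e(j,k)\,e(j',k')-e(j,k')\,e(j',k),\qquad j<j',\ k<k',$$
and likewise for the other matrices. Nonnegativity of all minors is total positivity of order two [8]. This form of assortativity is much stronger than a nonnegative correlation coefficient.

### B. Induced correlations

All four theorems assume (A1)–(A3) and (1).

*Out-in correlations.*

**Theorem 1.** *The set $\mathcal G_m$ is nonempty for large $N$. In every limit profile, each minor of $e$ is zero or has sign $\sigma$, and $e\ne Q^{\rm out}\otimes Q^{\rm in}$.*

*Consequently, let $\varphi,\psi$ be bounded nondecreasing functions, nonconstant on the respective supports. Then there are $\eta,\delta>0$ such that, for large $N$, all but a fraction $e^{-\delta N}$ of $\mathcal G_m$ satisfy*
$$\sigma\operatorname{Cov}_e\big(\varphi(j),\psi(k)\big)\ge\eta .$$
*If the third moments of the degrees converge to those of $P$ and these are finite, the same holds with the Pearson coefficient $r^{(\rm out\text{-}in)}$ in place of the covariance.*

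The choice $m=\nu_{\max}$ is allowed. Thus, whenever random wiring is macroscopically suboptimal, almost every network that minimizes $N_{\rm D}$ is strictly assortative.

The opposite implication is false. Let out-degrees $d$ and $4d$ each carry half of the links, let in-degrees $2d$ and $3d$ do the same, and set all other degrees to zero. Linking $d$ to $2d$ and $4d$ to $3d$ gives $r^{(\rm out\text{-}in)}=1$ and $\nu\le 9L/(24d)$. In a random network, give a link of degrees $(j,k)$ the weight $8d/(5jk)$. For large $d$ the total weight at a source concentrates at $2/3$ and that at a target at $1$. This yields a fractional matching, and hence a matching, of size $(1-o_d(1))\,10L/(24d)$. So a perfectly assortative network can have $\Delta>0$.

*Second-neighbor correlations.*

**Theorem 2.** *If $m$ is interior, then in every limit profile all minors of $e$ are nonzero with sign $\sigma$, and all minors of every $e_k^{\rm out}$ and $e_j^{\rm in}$ are nonzero with sign $-\sigma$.*

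*In-in, in-out and out-out correlations.* Let $e(j_{\rm i},j_{\rm o};k_{\rm i},k_{\rm o})$ be the fraction of links from a node with in- and out-degree $(j_{\rm i},j_{\rm o})$ to a node with $(k_{\rm i},k_{\rm o})$.

**Theorem 3.** *For a uniformly random member of $\mathcal G_m$, entrywise and in probability,*
$$e(j_{\rm i},j_{\rm o};k_{\rm i},k_{\rm o})-P(j_{\rm i}\mid j_{\rm o})\,e(j_{\rm o},k_{\rm i})\,P(k_{\rm o}\mid k_{\rm i})\to0. \tag{2}$$
*In particular, if in- and out-degree are independent under $P$ and the third-moment condition of Theorem 1 holds, the other three Pearson coefficients tend to zero.*

*The unexplained part of the deviation.* For a network $G$, let $N_{\rm D}^{\rm corr}(G)$ be the mean of $N_{\rm D}$ in the correlated configuration model of $G$. This is the uniform law on pairings of out-stubs with in-stubs that have exactly the same $e(j_{\rm i},j_{\rm o};k_{\rm i},k_{\rm o})$ as $G$.

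**Theorem 4.** *If $m$ is interior, there is $\gamma>0$ such that a fraction $1-o(1)$ of the networks $G\in\mathcal G_m$ satisfy*
$$\operatorname{sgn}(\Delta)\,\big(N_{\rm D}(G)-N_{\rm D}^{\rm corr}(G)\big)\ge\gamma N .$$

### C. Analytical framework

We replace the constraint $\nu=m$ by a smooth weight and compare the two ways of linking two sources to two targets. The main step, inequality (7), shows that a minor has the right sign and also bounds how much the weight reacts to this rewiring. If all minors vanished, rewiring would leave the ensemble invariant, and that forces $\Delta=0$.

The symbols $\mathbb P$ and $\mathbb E$ refer to a uniform pairing of the stubs. All networks correspond to equally many simple pairings. Constants $c,C>0$ may change from line to line.

A *switch* exchanges the targets of two links. It changes $\nu$ by at most one, because a matching that contains both old links can use both new ones. Put
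$$X=\big(\sigma(m-\nu)\big)_+,\qquad \mathcal T=\{\text{simple},\ X=0\}.$$

**Lemma 1.** *For every $\varepsilon>0$ there is $R$ such that $\mathbb E e^{-RX}\le e^{\varepsilon N}\mathbb P(\mathcal T)$ for large $N$. If $m$ is interior, one $R$ serves for all $\varepsilon$. Moreover, $\mathbb P(\mathcal T)\ge e^{-CN}$.*

Let $\pi$ be the switch of the links at two uniformly chosen left stubs. For a law $\mu$ on pairings define
$$\delta_\mu(j,k,j',k')=\mathbb E_\pi\sum_G\mathbf 1\{\text{these links have degrees }(j,k),(j',k')\text{ in }G\}\,|\mu(G)-\mu(\pi G)| .$$

**Lemma 2.** *Let $\mu=\mu_N$ have density at most $e^{CN}$ with respect to the uniform pairing, where $o(N)$ extra vertices of degree one are allowed. Then $\nu/N\to a_0$ in $\mu$-probability if either*

1. *$\delta_\mu\to0$ for all $j,k,j',k'$, or*
2. *$\delta_\mu\to0$ whenever $j<j'$ and $k<k'$, and $e\to Q^{\rm out}\otimes Q^{\rm in}$ in probability.*

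These two lemmas give, for large $N$,
$$\mathbb P(\text{simple},\ \nu=m)\ge c\,\mathbb P(\mathcal T). \tag{3}$$
Indeed, a switch can leave $\mathcal T$ only if $\nu=m$ or if it creates a multiple link. The latter has probability $O(k_{\max}^2/L)=o(1)$. If (3) failed, the uniform law on $\mathcal T$ would satisfy condition 1 along a subsequence. This is impossible because $\sigma(a-a_0)>0$. In particular $\mathcal G_m$ is nonempty.

*Ports and probes.* A *system* consists of ordinary vertices and two kinds of auxiliary vertices of degree one, with all stubs paired uniformly. It defines a graph $G_t$ for each $t\in[0,1]$.

* Ordinary vertices are always present.
* A *port* is never present.
* A *probe* has an independent uniform level $\tau\in[0,1]$. A left probe is present for $t>\tau$, and a right probe for $t<\tau$.

Each system has $M$ probes and at least $M-2$ ports on each side. Put $H=\int_0^1\nu(G_t)\,dt$.

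We use Shapley's theorem [9]: *in a bipartite graph, $\nu(G)-\nu(G-x)$ cannot increase when a vertex is added on the side of $x$, and cannot decrease when a vertex is added on the other side.*

For a set $S$ of ports, let $b_t(S)$ be the increase of $\nu(G_t)$ when $S$ is made present. The *value* of port $i$ is $b_i=\int_0^1b_t(\{i\})\,dt$. By Shapley's theorem, apart from finitely many $t$,
$$b_t(\{i\})=\mathbf 1\{t<b_i\}\ \text{ for a left port},\qquad b_t(\{i\})=\mathbf 1\{t>1-b_i\}\ \text{ for a right port}. \tag{4}$$

*The weighted ensemble.* Fix a limit profile $y^*$ and work along its subsequence. Enumerate the entries of the profile as $y_1,y_2,\dots$. In a system we compute them from the links between ordinary vertices, keeping the original denominators. Put
$$\Phi=\sum_i\alpha_i(y_i-y_i^*)^2 .$$
The $\alpha_i>0$ are chosen so small that $\Phi\le1$ and that changing one link changes $\sqrt\Phi$ by at most $1/N$.

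Given $\varepsilon$, take $R$ from Lemma 1 for $\varepsilon/2$. Choose a smooth $f\le0$ with bounded second derivative that vanishes where $\sigma(x-a)\ge0$ and satisfies
$$0\le\sigma f'\le R+1,\qquad f(x)\le\varepsilon/4-(R+1)\big(\sigma(a-x)\big)_+ .$$
Give each system the weight
$$W=\exp\big(Nf(H/N)-N\Phi\big),$$
and write $\langle\cdot\rangle=\mathbb E[W\,\cdot]/\mathbb EW$. Put $\vartheta=f'(H/N)$, so that $\sigma\vartheta\ge0$.

A uniform pairing with one more stub on each side can be generated by *insertion*. If there are $L'$ links, pair the two new stubs with probability $1/(L'+1)$. Otherwise cut a uniform link and attach its ends to them.

Hence systems that differ in boundedly many stubs can be coupled so that $H$ differs by $O(1)$ and $\sqrt\Phi$ by $O(1/N)$. The ratio of their weights is then bounded in terms of $R$ and the number of these stubs. We call such systems *comparable*.

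The *full system* consists of the original vertices, together with $M$ ports and $M$ probes on each side. Let $Z$ be its mean weight. The definition of $y^*$ and (3) give $Z\ge e^{-o(N)}\mathbb P(\mathcal T)$. Lemma 1 gives $\mathbb Ee^{Nf(\nu/N)+X}\le e^{\varepsilon N}\mathbb P(\mathcal T)$. Therefore, with weighted probability tending to one as $N\to\infty$,
$$\Phi+\big(\sigma(a-H/N)\big)_+\le3\varepsilon, \tag{5}$$
in the full system and in every comparable one. Since $W\le1$, the weighted law $\mu$ of the full system has density at most $e^{CN}$, with $C$ independent of $\varepsilon$ and $M$.

In the proofs of Theorems 1 and 2, $o(1)$ refers to $N\to\infty$, then $M\to\infty$, then $\varepsilon\to0$. Lemma 2 is applied along a diagonal sequence.

**Lemma 3.** *Fix a set $S$ of ports. Call $t$ bad if $b_t(S')\ne\sum_{i\in S'}b_t(\{i\})$ for some $S'\subseteq S$. Then $\langle\operatorname{Leb}\{t\text{ bad}\}\rangle\le C(R,|S|)/M$.*

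**Lemma 4.** *Let $A,B$ be laws on $[0,1]$, and let $j<j'$ and $k<k'$ be positive integers. Let $U,U'$ be the maxima of $j-1$ and $j'-1$ samples from $A$, and let $V,V'$ be the maxima of $k-1$ and $k'-1$ samples from $B$. All samples are independent, and an empty maximum is $0$. For a bounded kernel $\kappa$ put*
$$Y=\kappa(U,V)\kappa(U',V')-\kappa(U,V')\kappa(U',V).$$

*(a) If every minor of $\kappa$ is zero or has sign $\varsigma$, then*
$$\varsigma\,\mathsf EY\ge|\kappa(0,0)\kappa(1,1)-\kappa(0,1)\kappa(1,0)|\;A\{0\}^{2j-2}A\{1\}\;B\{0\}^{2k-2}B\{1\}.$$

*(b) If $\kappa(u,v)=e^{\vartheta\max(1,u+v)}$ and $\sigma\vartheta\ge0$, then (a) applies with $\varsigma=\sigma$, and*
$$\sigma\,\mathsf EY\ge\lambda\,\mathsf E|Y|,\qquad\lambda=\frac{j'-j}{j+j'-2}\cdot\frac{k'-k}{k+k'-2}.$$

The constant $\lambda$ does not depend on $\vartheta$. This lets Theorem 1 reach the ends of the range, where $R$ may diverge as $\varepsilon\to0$.

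**Proof of Theorem 1.** Fix $j<j'$ and $k<k'$. Remove from the full system two left vertices of degrees $j,j'$ and two right vertices of degrees $k,k'$. Delete one stub of each and turn their other stubs into ports. Call the result the *base system*, with weight $W_0$, mean weight $Z_0$ and average $\langle\cdot\rangle_0$.

Restore the four vertices in two ways. Completion 1 links $j$ to $k$ and $j'$ to $k'$. Completion 2 links $j$ to $k'$ and $j'$ to $k$. Let $W_1,W_2$ be the resulting weights, and put $q=Q^{\rm out}(j)Q^{\rm out}(j')Q^{\rm in}(k)Q^{\rm in}(k')$.

There are $(q+o(1))L^4$ quadruples of stubs with these degrees. Each is linked in a given way with probability $(1+o(1))L^{-2}$. By symmetry,
$$\begin{aligned}\langle e(j,k)e(j',k')\rangle&=(q+o(1))\,\mathbb EW_1/Z,\\ \langle e(j,k')e(j',k)\rangle&=(q+o(1))\,\mathbb EW_2/Z,\\ \delta_\mu(j,k,j',k')&\le(q+o(1))\,\mathbb E|W_1-W_2|/Z .\end{aligned} \tag{6}$$

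Let $\Gamma_i\le4$ be the increase of $H$ in completion $i$. Then
$$W_i=W_0\exp\big(\vartheta\Gamma_i+O(\sqrt\Phi)+O_f(1/N)\big),$$
where $\vartheta$ and $\Phi$ refer to the base system and the first error constant depends only on the four degrees. By (6), $\mathbb EW_i/Z\le1/q+o(1)$. Hence (5) gives $\mathbb E|W_i-W_0e^{\vartheta\Gamma_i}|/Z=o(1)$.

To compute $\Gamma_i$, let $S$ be the set of ports made from the removed vertices, and suppose $t$ is not bad. Then no two ports of $S$ are paired with each other. A matching of the completed graph uses a set $S'\subseteq S$ of ports belonging to distinct restored vertices. So the increase of $\nu(G_t)$ is the maximum, over such $S'$, of $\sum_{i\in S'}b_t(\{i\})$ plus the matching number of the remaining restored vertices.

Consider a restored link whose ends have largest port values $U$ and $V$. By (4), it contributes 2 if $1-V<t<U$ and 1 otherwise. The integral over $t$ is $\max(1,U+V)$. By Lemma 3, using this expression for all $t$ has mean error $O_R(1/M)$.

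Let $A$ and $B$ be the empirical laws of the values of all left and all right ports. The weighted law of the base system is invariant under permuting the ports on either side, and so are $\vartheta$, $A$ and $B$. Given these three, the values in $S$ are thus sampled without replacement. Up to total variation $O(1/M)$, they are independent samples.

With $Y$ as in Lemma 4(b), we obtain
$$\frac{\mathbb E(W_1-W_2)}Z=\frac{Z_0}Z\langle\mathsf EY\rangle_0+o(1),\qquad\frac{\mathbb E|W_1-W_2|}Z=\frac{Z_0}Z\langle\mathsf E|Y|\rangle_0+o(1).$$
By (5), $e$ converges in probability to the matrix $e^*$ of the limit profile. Lemma 4(b) and (6) now give
$$\sigma\big(e^*(j,k)e^*(j',k')-e^*(j,k')e^*(j',k)\big)\ge\lambda\,\delta_\mu(j,k,j',k')-o(1). \tag{7}$$

This proves the sign of the minors. If $e^*$ were the product law, (7) and Lemma 2 would give $\nu/N\to a_0$, contradicting (5).

For the covariances, note that $e^*$ has marginals $Q^{\rm out}$ and $Q^{\rm in}$ by tightness. Put
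$$F(j,k)=\sigma\big(e^*(\le j,\le k)-Q^{\rm out}(\le j)\,Q^{\rm in}(\le k)\big).$$
Summing minors shows that $\sigma e^*(j,\le k)/Q^{\rm out}(j)$ is nonincreasing in $j$. Thus $F(\cdot,k)$ is a concave function of $Q^{\rm out}(\le j)$ that vanishes at 0 and 1. It is therefore identically zero or positive at all interior points. The same holds in the other variable.

Since $F\not\equiv0$, it follows that $F>0$ at all nontrivial thresholds. Summation by parts gives $\sigma\operatorname{Cov}_{e^*}(\varphi,\psi)>0$. If no $\eta,\delta$ existed, then along a subsequence a fraction $e^{-o(N)}$ of $\mathcal G_m$ would have $\sigma\operatorname{Cov}_e\le o(1)$. This family would yield a limit profile violating the strict inequality.

Under the third-moment condition, $j^2$ and $k^2$ are uniformly integrable over links, so the argument also applies to the Pearson coefficient. ∎

**Proof of Theorem 2.** Now $R$ does not depend on $\varepsilon$. Hence $\vartheta$ and the weight ratios between the base and full systems are uniformly bounded. By reversal of links, it suffices to treat $e$ and $e_k^{\rm out}$.

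For a minor of $e_k^{\rm out}$ with $j_1<j_1'$ and $j_2<j_2'$, remove four left vertices of these degrees and two right vertices of degree $k$. Delete one stub of each left vertex and two of each right vertex, and turn the other stubs into ports. Completion 1 attaches $(j_1,j_2)$ to one right vertex and $(j_1',j_2')$ to the other. Completion 2 attaches $(j_1,j_2')$ and $(j_1',j_2)$.

The first two lines of (6) hold for the corresponding products of entries, with another $q>0$. Configurations with coinciding vertices are negligible, since there are only $o(N)$ double links among these degrees (Sec. III.B).

Consider one restored path, with largest port values $U_1,U_2$ at its ends and $V$ at its center. By (4), it contributes
$$U_1+U_2+\max\big(1-\min(U_1,U_2),\,V\big)$$
to $H$. Averaging over $V$ gives the kernel
$$\kappa(u,v)=e^{\vartheta(u+v)}h\big(\min(u,v)\big),\qquad h(x)=\mathsf Ee^{\vartheta\max(1-x,V)}.$$
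The function $-\sigma\log h$ is nondecreasing, and a nondecreasing function of $\min(u,v)$ is supermodular. So the minors of $\kappa$ are zero or have sign $-\sigma$. Also $|h(1)-h(0)|\ge c|\vartheta|B\{0\}^{k-2}$.

Put $\Pi=A\{0\}A\{1\}B\{0\}B\{1\}$ and apply Lemma 4(a), using $A$ for both variables in the case of $e_k^{\rm out}$. As in the previous proof, each limiting minor, multiplied by its claimed sign, is at least $c\langle|\vartheta|\Pi^C\rangle_0-o(1)$. If it vanishes, then $\langle|\vartheta|\Pi\rangle_0=o(1)$. We show that
$$\langle|\vartheta|\Pi\rangle_0\ge c\langle|\vartheta|\rangle_0-o(1). \tag{8}$$

Generate the base system by inserting two pairs of ports into a smaller system $G'$. By (5) and the choice of $f$, with probability $1-o(1)$ either $\vartheta=0$ or $H\le\nu_{\max}-\beta N/2$ in $G'$. In the second case, at least $\beta N/3$ ordinary left vertices $x$ of positive degree satisfy $\nu(G'_0-x)=\nu(G'_0)$. At least as many right vertices $z$ satisfy $\nu(G'_1-z)=\nu(G'_1)$.

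With conditional probability at least $c$, the insertion cuts one link at such an $x$ and another at such a $z$, both with ordinary ends. Shapley's theorem gives $\nu(G'_t-x-z)=\nu(G'_t)$ for every $t$. So the cuts leave $\nu$ unchanged, and the ports attached to $x$ and $z$ have value 1.

Neither $x$ nor $z$ lies in a minimum vertex cover of $G'_t$, so their former neighbors do. The ports attached to these neighbors therefore have value 0. By exchangeability, this pattern of four values has conditional probability $\Pi+O(1/M)$ given $\vartheta,A,B$. Comparability of the two systems proves (8).

A vanishing minor thus forces $\vartheta\to0$ in probability, in the base system and hence in the full one. Together with (5), this means that a switch changes $W$ by a factor $1+o(1)$ in probability. The factor is bounded, so condition 1 of Lemma 2 holds. This again contradicts (5). ∎

**Proof of Theorem 3.** Permuting left vertices of equal degree, and right vertices of equal degree, preserves both $\mathcal G_m$ and $e(j,k)$. Apply uniform permutations of this kind to a fixed network. Among the links of degrees $(j_{\rm o},k_{\rm i})$, all but $O(N)$ pairs have four distinct ends. At those ends, the in-degrees of the sources and the out-degrees of the targets are asymptotically independent, with laws $P(\cdot\mid j_{\rm o})$ and $P(\cdot\mid k_{\rm i})$. Chebyshev's inequality gives (2). Uniform integrability gives the statement about Pearson coefficients. ∎

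**Proof of Theorem 4.** Fix $k\ge2$ and a minor $D$ of $e_k^{\rm out}$. By Theorem 2 there is $\eta>0$ such that $|D|\ge\eta$ on a fraction $1-o(1)$ of $\mathcal G_m$.

Let $\mathcal E$ be the set of four-index profiles that satisfy (2), within an error tending slowly to zero, and under which the mean of $\sigma(m-\nu)$ is at most $\gamma N$. By Theorem 3 and (3), it suffices to prove $\mathbb P(\mathcal E,\ |D|\ge\eta)=o(\mathbb P(\mathcal T))$.

Given a four-index profile, the source types are arranged uniformly on the in-stubs of each target type, independently for different target types. By (2), the conditional mean of $e_k^{\rm out}(j_1,j_2)$ is
$$e(j_1,k)\,e(j_2,k)/Q^{\rm in}(k)^2+o(1),$$
and the main term has rank one. A transposition in an arrangement changes each entry by $O(1/N)$. The bounded differences inequality for permutations [10] gives $\mathbb P(|D|\ge\eta\mid\mathcal E)\le e^{-\delta N}$, with $\delta>0$ independent of $\gamma$.

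Since $|m-\nu|\le N$, Markov's inequality gives $\mathbb P(X\le2\gamma N\mid\mathcal E)\ge\gamma/2$ for $\gamma\le1/2$. By Lemma 1,
$$\mathbb P(\mathcal E)\le\frac2\gamma\,e^{2R\gamma N}\,\mathbb Ee^{-RX}\le e^{2R\gamma N+o(N)}\,\mathbb P(\mathcal T).$$
It remains to take $\gamma<\delta/(2R)$. ∎

### D. Real networks

The theorems are asymptotic, so a comparison with data can only be qualitative. Groups B and C of [2] have $\Delta$ and $r^{(\rm out\text{-}in)}$ of opposite signs, as Theorem 1 predicts for a typical network with their number of driver nodes.

Group D, which includes the citation networks, has $\Delta>0$ without significant out-in correlation. Under our assumptions, a positive $\Delta$ together with a neutral out-in profile is exponentially rare. This suggests that those networks are shaped by constraints beyond their degrees and $N_{\rm D}$.

## II. DISCUSSION

Assortativity does not determine the sign of $\Delta$, but for almost every network in our setting the sign of $\Delta$ determines that of the out-in correlation. This includes the networks that minimize the number of driver nodes, whenever random wiring falls macroscopically short of the optimum.

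The second-neighbor correlations identified in [2] also arise by themselves when $\Delta>0$ and $m$ is interior. They do so even when the in-in and out-out coefficients vanish. A null model built from degree-degree correlations misses them, and by Theorem 4 it leaves a macroscopic part of the deviation unexplained.

Several questions remain. Our constants $\eta$, $\delta$ and $\gamma$ are not explicit, and we have not shown that the limit profile is unique. Condition (1) omits $o(N)$ values next to the largest $N_{\rm D}$. When the third moment of the degrees diverges, our results cover bounded measures of correlation but not the Pearson coefficient.

## III. METHODS

### A. Rewiring estimates: proof of Lemma 1

We count switchings in the manner of McKay [11].

*Removing multiple links.* Let $Z_n$ be the contribution to $\mathbb Ee^{-RX}$ from pairings with exactly $L-n$ distinct adjacent pairs of vertices. Such a pairing has at least $n$ links with a parallel copy. Each can be switched with at least $L-2k_{\max}^2\ge L/2$ other links so that $n$ decreases.

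Afterwards the two new links are joined by a third, so there are at most $Lk_{\max}^2$ reverse moves. Thus $Z_n\le(K_0/n)\sum_{i<n}Z_i$, where $K_0=\lceil2e^Rk_{\max}^2\rceil=o(N)$. Multiplying over $n$ gives
$$\mathbb Ee^{-RX}\le\binom{L+K_0}{K_0}Z_0=e^{o(N)}\,\mathbb E\big[e^{-RX};\text{ simple}\big]. \tag{9}$$

*Raising $\nu$.* Take a simple pairing with $\nu=n$ and $g=\nu_{\max}-n\ge1$, and fix a maximum matching. Choose unmatched non-isolated vertices $u$ on the left and $w$ on the right, in at least $g^2$ ways. They are not adjacent. Take links $uw'$ and $u'w$.

Choose a link $pq$ outside the matching such that $u'q$ and $pw'$ are not links. By (A2) and (A3) there are at least $cN$ choices. Replace the three links by $uw$, $u'q$ and $pw'$. The result is simple and has a larger matching. There are at most $L^3$ reverse moves, so
$$\mathbb P(\text{simple},\ \nu=n)\le(CN/g)^C\,\mathbb P(\text{simple},\ \nu>n). \tag{10}$$

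*Lowering $\nu$.* Now suppose $g=n-\nu_{\min}\ge k_{\max}\sqrt N$ and $n\le\nu_{\max}-|\Delta|N/3$. By König's theorem there is a vertex cover $\mathcal C$ of size $n$. Write vol for the sum of the degrees in a set.

Uniform integrability gives $\nu_{\min}\ge c_0N$ for some $c_0\in(0,1]$. So half of $\mathcal C$ has degree at most a constant $K$. Let $d\le K$ be the least degree shared by at least $c_0g/(2K)$ vertices of $\mathcal C$.

Let $V_+$ be the volume of the vertices outside $\mathcal C$ with degree above $d$. Let $S=\operatorname{vol}\mathcal C-L$, which is the number of links with both ends in $\mathcal C$. If $\mathcal C^*$ realizes $\nu_{\min}$, then
$$g=\sum_{v\in\mathcal C\setminus\mathcal C^*}\Big(1-\frac{\deg v}d\Big)+\sum_{v\in\mathcal C^*\setminus\mathcal C}\Big(\frac{\deg v}d-1\Big)+\frac{\operatorname{vol}\mathcal C-\operatorname{vol}\mathcal C^*}d\le\frac g2+V_++S .$$
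So one of two cases holds.

* **$S\ge g/4$.** Choose $v\in\mathcal C$ of degree $d$, and $d$ links with both ends in $\mathcal C$. Switch them with the links of $v$. Then $\mathcal C\setminus\{v\}$ is a cover.
* **$V_+\ge g/4$.** Choose $d+1$ vertices $v\in\mathcal C$ of degree $d$. Choose also $d$ bundles, each consisting of $d+1$ cyclically consecutive stubs of a vertex $z\notin\mathcal C$. Couple the $d(d+1)$ links $vw$ with the $d(d+1)$ bundle links $zx$, and note that $x\in\mathcal C$.

  For each couple choose a further link $pq$ whose end $q$ on the side opposite to $v$ lies in $\mathcal C$. There are at least $\nu_{\max}-n$ such links. Join $v$ to $q$, join $z$ to whichever of $w,p$ lies opposite to it, and join $x$ to the other. Removing the vertices $v$ from $\mathcal C$ and adding the vertices $z$ gives a cover of size $n-1$.

In both cases we choose a bounded number of objects, each in at least $cg$ ways. We require that links of different objects have no common or adjacent ends. This excludes $O(k_{\max}^2)=o(g)$ choices per object and keeps the pairing simple.

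The move can be recovered, up to boundedly many possibilities, from the same number of objects: the vertices $v$, the bundles, and the new links that touch neither. Each of these has $O(N)$ choices. Hence
$$\mathbb P(\text{simple},\ \nu=n)\le(CN/g)^C\,\mathbb P(\text{simple},\ \nu<n). \tag{11}$$

*Conclusion.* First, $\mathbb P(X=0)\ge2^{-L}$. For $\sigma=1$, mark one stub at each of $\nu_{\max}$ vertices on both sides, and require the marked stubs to be paired among themselves. For $\sigma=-1$, require the left stubs outside $\mathcal C^*$ to be paired with right stubs of $\mathcal C^*$, which are at least as numerous. Either event has probability at least $1/\binom Li$ for some $i$.

Put $p(r)=\mathbb P(\text{simple},\ X\le r)$, so that $p(0)=\mathbb P(\mathcal T)$. For $1\le r\le|\Delta|N/2$, (10) or (11) applies at $n=m-\sigma r$ with $g\ge r$. Iteration gives $p(r)\le(CeN/r)^{Cr}p(0)$. Maximizing $e^{-Rr}(CeN/r)^{Cr}$ over $r$ and using (9), we get
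$$2^{-L}\le\mathbb Ee^{-RX}\le e^{o(N)}\Big[\exp\big(C^2e^{-R/C}N\big)\,\mathbb P(\mathcal T)+e^{-R|\Delta|N/2}\Big].$$
For large $R$ the last term is negligible against $2^{-L}$. This proves the first and third claims.

If $m$ is interior, then $g\ge\beta N$ and so $p(r)\le C^rp(0)$. For one fixed large $R$, the factor in front of $\mathbb P(\mathcal T)$ can then be replaced by 1. ∎

### B. Invariance under rewiring: proof of Lemma 2

We use Theorem 1 of Bordenave, Lelarge and Salez [3]: *if finite graphs converge in the local weak sense, their matching number per vertex converges to a number that depends only on the limit.* We take $a_0$ to be the resulting limit of $\nu/N$ for the bipartite Galton–Watson tree with our degree laws. It suffices to identify every subsequential local limit under $\mu$ as this tree.

By uniform integrability, a set of vertices of small volume has a neighborhood of small volume, uniformly over pairings. So the local laws are tight.

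Under $\mathbb P$, any $i$ compatible pairs of stubs are all present with probability at most $(e/L)^i$. Consider cycles of bounded length through vertices of bounded degree. The probability that $r$ disjoint such cycles exist is then at most $C^r/r!$. For $r$ linear in $N$ this is smaller than every exponential. Thus there are $o(N)$ such cycles under $\mu$, and all local limits are supported on trees.

Fix a depth. Let $\rho(S,T)$ be the fraction of links whose deletion leaves rooted trees $S$ at the source and $T$ at the target, up to that depth. Take $S,T,S',T'$ whose roots have original degrees $j,k,j',k'$, and put
$$D=\rho(S,T)\rho(S',T')-\rho(S,T')\rho(S',T).$$
A switch changes $D$ by $o(1)$. If the two links are far apart, which has probability $1-o(1)$, it maps the types $(S,T),(S',T')$ to $(S,T'),(S',T)$. Comparing the expectations of $D$ on these two events gives
$$\mathbb E_\mu D^2\le\delta_\mu(j,k,j',k')+o(1).$$

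Under condition 1, every limit $\rho$ is therefore a product.

Under condition 2, $D=0$ in the limit whenever $j\ne j'$ and $k\ne k'$. Write a degree in place of a tree for the sum over trees with that root degree. Summing over $S'$ and $T'$ gives
$$\rho(S,T)\,Q^{\rm out}(j')Q^{\rm in}(k')=\rho(S,k')\,\rho(j',T).$$
Summing also over $T$ of degree $k$ shows that $\rho(S,k)/Q^{\rm in}(k)$ does not depend on $k$. The same argument applies on the other side. Substituting back, $\rho$ is again a product.

Now let $T_1,\dots,T_j$ be the trees hanging from the source of the root link, with $T_1$ across that link. They are exchangeable given $j$, because the root link is uniform among the links of its source. The product form says that $T_1$ is independent of $(j,T_2,\dots,T_j)$. So they are independent copies of $T_1$, independent of $j$. The same holds at the target. By induction on the depth, this identifies the Galton–Watson tree. ∎

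### C. Decoupling the ports: proof of Lemma 3

The probes adapt the pinning idea of [12,13]. Their ordered levels make it work in a reweighted ensemble.

A set function that vanishes on the empty set is additive if all its second differences vanish. So fix $S'\subseteq S$ and distinct $i,i'\in S\setminus S'$, and consider
$$b_t(S'\cup\{i,i'\})-b_t(S'\cup\{i\})-b_t(S'\cup\{i'\})+b_t(S').$$
Modify the system by making $S'$ permanently present and turning $i$ into a probe with a fresh level $\tau$. In the modified system, $t\mapsto b_t(\{i'\})$ jumps at $\tau$ exactly when the displayed difference is nonzero at $t=\tau$.

By Shapley's theorem this function is monotone with values in $\{0,1\}$. It therefore jumps at the level of at most one probe. The $M+1$ probes on the side of $i$ are exchangeable under the modified weighted law. Hence a jump at $\tau$ has probability at most $1/(M+1)$.

The modification leaves $\Phi$ unchanged and changes $H$ by at most $|S|$. So the original weighted law, with an independent uniform $\tau$, has density at most $e^{2(R+1)|S|}$ with respect to the modified one. Summing over $S'$, $i$ and $i'$ completes the proof. ∎

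### D. Comparing the two rewirings: proof of Lemma 4

Part (a) is a form of Karlin's composition formula [8].

Generate the samples from $A$ by applying a nondecreasing quantile function, equal to 0 at 0, to independent uniform variables. Let $\xi,\xi'$ be the maxima of the two groups of uniform variables, and let $\xi_-<\xi_+$ be the same pair in increasing order. Put $s=1$ if $\xi<\xi'$ and $s=-1$ otherwise. Let $u_\pm$ be the values corresponding to $\xi_\pm$. Define $\zeta_\pm$, $s'$ and $v_\pm$ in the same way from $B$. Then
$$Y=\varsigma ss'D,\qquad D=\big|\kappa(u_-,v_-)\kappa(u_+,v_+)-\kappa(u_-,v_+)\kappa(u_+,v_-)\big| .$$

The maximum of $i$ uniform variables has density $ix^{i-1}$. Hence
$$\bar s:=\mathsf E[s\mid\xi_-,\xi_+]=\frac{1-(\xi_-/\xi_+)^{j'-j}}{1+(\xi_-/\xi_+)^{j'-j}}\ge0 .$$
This also holds for $j=1$, where $\xi_-=0$. Define $\bar s'$ likewise. Then $\varsigma\,\mathsf EY=\mathsf E[\bar s\bar s'D]$, and the integrand is nonnegative.

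For (a), keep only the event $u_-=v_-=0$, $u_+=v_+=1$. With $x=A\{0\}\le z=1-A\{1\}$,
$$\mathsf E[\bar s;\,u_-=0,\,u_+=1]=x^{j-1}(1-z^{j'-1})-x^{j'-1}(1-z^{j-1})\ge x^{2j-2}(1-z).$$
The same bound for $B$ proves (a).

For (b), note that the mixed difference of $\max(1,u+v)$ over $u_\pm,v_\pm$ equals the length $\ell$ of $[u_-,u_+]\cap[1-v_+,1-v_-]$. So every minor of $\kappa$ is zero or has sign $\sigma$.

We claim that $D$ is nonincreasing in $u_-$ and in $v_-$. If $\vartheta\le0$, then
$$D=\kappa(u_-,v_+)\,\kappa(u_+,v_-)\,(1-e^{\vartheta\ell}),$$
and all three factors are nonincreasing. If $\vartheta\ge0$, then $D=0$ when $u_-+v_-\ge1$. Otherwise
$$D=e^\vartheta\kappa(u_+,v_+)-\kappa(u_-,v_+)\kappa(u_+,v_-),$$
which is nonnegative and nonincreasing. This proves the claim.

The function $\bar s$ is also nonincreasing in $\xi_-$. The position of the largest uniform variable is uniform and independent of its value, so
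$$\mathsf E[\bar s\mid\xi_+]=\frac{j'-j}{j+j'-2}.$$
Two nonincreasing functions of one random variable are nonnegatively correlated. Apply this to $\xi_-$ given $\xi_+,\zeta_\pm$, and then to $\zeta_-$ given $\zeta_+,\xi_\pm$. The result is
$$\sigma\,\mathsf EY=\mathsf E[\bar s\bar s'D]\ge\lambda\,\mathsf ED=\lambda\,\mathsf E|Y| .\qquad∎$$
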